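\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\begin{document}

\begin{center}
{\large{\bf The Critical Oversampling Factor of the Truncated Kernel Ridge Regression Estimator}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

\noindent{\bf Abstract}--- Truncated kernel ridge regression (TKRR) keeps only the first $N$ columns of an $n\times n$ random Gram matrix. Ben Saber and Karoui bounded its expected empirical risk by the tail of the spectrum of the kernel, under a hypothesis on the random expansion coefficients of the regression function. We remove this hypothesis for all convolution kernels on the $d$-dimensional torus with radially decreasing eigenvalues, and for every unknown design density bounded above and below. To obtain the tail that follows the first $m$ eigenvalues, it suffices to take $N\geq um/\min\rho$ columns, where $\rho$ is the density and $u$ is a fixed number. There is no logarithmic oversampling, and the constants do not depend on the kernel. We also determine the critical value of $u$. For regression functions in the reproducing kernel Hilbert space, it is $\pi/(2\log2)\approx2.266$ when $d=1$ and it is $1$ when $d\geq2$. Below this value, the bound fails for every estimator built on the same columns. We give the critical value for a whole scale of smoothness classes as well. The proofs rest on a large deviation estimate for random sampling near the Nyquist rate.

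\section{Introduction}

We observe $n$ pairs $(X_i,Y_i)$ from the nonparametric regression model
\begin{equation}
Y_i=f^*(X_i)+\varepsilon_i,\qquad 1\leq i\leq n.
\end{equation}
The $X_i$ are i.i.d. with an unknown density $\rho$. The errors $\varepsilon_i$ are i.i.d., centered, of variance $\sigma^2$, and independent of the design. Given a Mercer kernel $\K$, an integer $N\leq n$ and $\lambda>0$, the TKRR estimator of \cite{BK} is
\begin{equation}\label{est}
\widehat f_{N,\lambda}=\frac1n\sum_{j=1}^N\widehat\omega_j\K(X_j,\cdot),\qquad
\widehat{\pmb\omega}=(A_N^*A_N+\lambda I_N)^{-1}A_N^*\pmb Y,
\end{equation}
where $A_N=\frac1n[\K(X_i,X_j)]_{i\leq n,\,j\leq N}$. It costs $O(nN^2)$ operations, so one wants $N$ as small as possible. Let $\mu_j$ be the singular values of $A_N$, write $\|h\|_n^2=\frac1n\sum_i|h(X_i)|^2$, and set
$$\mathcal R=\E\|\widehat f_{N,\lambda}-f^*\|_n^2,\qquad
\mathcal V=\frac{\sigma^2}{n}\,\E\sum_{j=1}^N\Big(\frac{\mu_j^2}{\mu_j^2+\lambda}\Big)^2\leq\frac{\sigma^2N}{n}.$$
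Let $\lambda_{(1)}\geq\lambda_{(2)}\geq\cdots$ and $\varphi_j$ be the eigenvalues and eigenfunctions of $\K$ for a reference measure. For $f^*$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H$, Theorem 2 of \cite{BK} states that
\begin{equation}\label{old}
\mathcal R\leq2\mathcal V+\frac\lambda2+C\Big(\lambda_{(N+1)}\|f^*\|_{\mathcal H}^2+\frac1N\sum_{j>N}\lambda_{(j)}\|\varphi_j\|_\infty^2\Big).
\end{equation}
One of its hypotheses, ${\bf H_3}$, requires that the projection $\frac1n\sum_{j\leq N}\widetilde\omega_j\K(X_j,\cdot)$ of $f^*$ satisfy $\sum_j\widetilde\omega_j^2\leq n$. By the Cauchy--Schwarz inequality, this projection is then uniformly $O(\sqrt{N/n})$. Thus \eqref{old} leaves open how many columns are needed for a signal of fixed size.

Three groups of earlier results bear on this question. The first concerns Nystr\"om regression with uniformly sampled centers. To match full kernel ridge regression (KRR) with parameter $t$, the bounds of Bach \cite{Bach} and of Rudi, Camoriano and Rosasco \cite{RCR} require a number of centers equal to the maximal degrees of freedom times a logarithm. If $m$ eigenvalues exceed $t$, the condition in \cite{RCR} is at least of order $m\log(1/t)$. See \cite{Mucke} for a bound in expectation with polynomially many centers, and \cite{WW} for a recent extension to general spectral algorithms. The coefficient penalty in \eqref{est} was studied in \cite{CXCH,MSW}.

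The second group shows that random points can recover Sobolev functions at the optimal order, with no logarithm \cite{KS,KNS}. There the smoothness is fixed and the constants depend on it.

The third group concerns random sampling of band-limited functions \cite{SU,BG}. A bounded condition number requires about $m\log m$ random points in a space of $m$ trigonometric functions. With only $um$ points on the circle, a power law for the small eigenvalues was observed numerically in \cite{NCV}.

We work with convolution kernels on $\T^d=\R^d/\Z^d$ whose eigenvalues decrease with the norm of the frequency, and with densities $0<\rho_-\leq\rho\leq\rho_+$. No rate of decay is assumed. Let $m$ be the number of frequencies in a ball. Our first main result gives, for $f^*\in\mathcal H$ and large $N\geq um/\rho_-$,
\begin{equation}\label{new}
\mathcal R\leq\mathcal V+C\Big(\sqrt{\frac{n\lambda}{N}}+\lambda_{(m+1)}+\frac1N\sum_{j>m}\lambda_{(j)}\Big)\|f^*\|_{\mathcal H}^2+Ce^{-cN}\|f^*\|_2^2,
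\end{equation}
with constants independent of the kernel, provided that
$$u>\frac{\pi}{2\log2}\quad\mbox{if }d=1,\qquad u>1\quad\mbox{if }d\geq2.$$
Our second main result is that neither threshold can be lowered. Both results extend to $f^*$ in the range of the $r$th power of the kernel operator, $0<r\leq1$. For $d=1$ and $r=1$, the threshold is $\pi/(4-\pi)$. To our knowledge, these thresholds are new.

Our setting is narrower than that of \cite{BK} in two respects: the kernel is a periodic convolution, and the density is bounded below. Remark 1 shows that \eqref{new} fails if either restriction is simply dropped. We do not treat domains with boundary, or the case where $u$ equals its critical value.

The paper has the following plan. Section 2 contains the notation and the tools that we quote. Section 3 studies random sampling near the Nyquist rate. In Section 4, we prove the risk bound and its optimality, and we derive convergence rates. Section 5 treats the periodic Sinc and Gaussian kernels.

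\section{Preliminaries on convolution kernels and the TKRR estimator}

Fix a norm $|\cdot|$ on $\R^d$, equal to the absolute value if $d=1$, and let $v$ be the volume of its unit ball. Put $e_k(x)=e^{2\pi ik\cdot x}$, and let $c_k(f)$ be the Fourier coefficients of a function or a measure. The space $\mathcal T_M=\mbox{Span}\{e_k:|k|\leq M\}$ has dimension $m\sim vM^d$. We use two hypotheses.\\

\noindent${\bf A_1:}$ $\K(x,y)=\sum_{k\in\Z^d}\lambda_ke_k(x-y)$, where $\lambda_k\geq0$, $\sum_k\lambda_k<\infty$, and $\lambda_j\leq\lambda_k$ whenever $|j|\geq|k|$.\\

\noindent${\bf A_2:}$ The design density satisfies $0<\rho_-\leq\rho\leq\rho_+$ on $\T^d$.\\

\noindent The integral operator $T$ of $\K$ multiplies $c_k$ by $\lambda_k$, and $\|f\|_{\mathcal H}^2=\sum_k|c_k(f)|^2/\lambda_k$. We write $\K_x=\K(x,\cdot)$ and
\begin{equation}\label{eta}
\eta_0=\max_{|k|>M}\lambda_k+\frac1N\sum_{|k|>M}\lambda_k,\qquad\eta=\sqrt{\frac{n\lambda}{N}}+\eta_0.
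\end{equation}
The critical oversampling factor is defined, for $0<r\leq1$, by
\begin{equation}\label{ustar}
u^*(d,r)=\begin{cases}1/\beta(2r),&d=1,\\ 1,&d\geq2,\end{cases}
\qquad\beta(s)=\frac4\pi\int_0^1\frac{t^s}{1+t^2}\,dt.
\end{equation}
The function $\beta$ is continuous and decreasing, with $\beta(0)=1$, $\beta(1)=2\log2/\pi$ and $\beta(2)=(4-\pi)/\pi$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $\K,f^*,M,N,n$ or $\lambda$.

\begin{lemma}\label{bv}
For every real $f^*\in L^2(\T^d)$,
$$\mathcal R\leq\mathcal V+\E\,\mathcal B,\qquad
\mathcal B=\min_{a\in\R^N}\Big\{\Big\|f^*-\sum_{j\leq N}a_j\K_{X_j}\Big\|_n^2+n\lambda\|a\|^2\Big\}.$$
\end{lemma}

\noindent{\bf Proof:} The fitted values are $W\pmb Y$, with $W=A_N(A_N^*A_N+\lambda I_N)^{-1}A_N^*$. The noise contributes $\frac{\sigma^2}{n}\E\,{\bf Tr}(W^2)=\mathcal V$, and the cross term has mean zero. The noiseless fit is the minimizer in $\mathcal B$, with $\pmb\omega=na$. Its squared error is therefore at most $\mathcal B$.\qed\\

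We shall use the following two classical inequalities. The spectrum of a function is the support of its Fourier transform.\\

\noindent{\bf Large sieve inequality:} {\it Let $Z\subset\T^d$ be $\delta$-separated, and let $Q\subset\Z^d$ lie in a cube of side $M\geq1$. For $h$ with spectrum in $Q$ and $\mu=\sum_{z\in Z}a_z\delta_z$,}
\begin{equation}\label{sieve}
\sum_{z\in Z}|h(z)|^2\leq C_d(M+\delta^{-1})^d\|h\|_2^2,\qquad
\sum_{k\in Q}|c_k(\mu)|^2\leq C_d(M+\delta^{-1})^d\|a\|^2.
\end{equation}

\noindent{\bf Kovrijkine's inequality} \cite{Kov}: {\it Suppose that $E\subset\R^d$ fills a fraction at least $\gamma$ of every axis-parallel cube of side $a$. If $h$ is bounded, with spectrum in a cube of side $b$, then}
\begin{equation}\label{kov}
\|h\|_\infty\leq(C_d/\gamma)^{C_d(1+ab)}\sup_E|h|.
\end{equation}

\section{Stability of random sampling near the Nyquist rate}

In this section, we estimate the probability that a trigonometric polynomial can be large although its random samples are small. We then turn this estimate into a weighted sampling inequality, which will replace ${\bf H_3}$.

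It is convenient to use separated points. Fix $p\in(0,1)$, and call $j+[0,1-p]^d$ the \emph{core} of the cell $j+[0,1)^d$, $j\in\Z^d$. A \emph{$p$-sample of period $L$} is obtained as follows. Independently for each cell of $[0,L)^d$, we place with probability $p$ one point, uniformly in its core. The resulting set $Z$ is extended periodically when needed.

For $b>0$, let $\mathcal T(L,b)=\{h(\cdot/L):h\in\mathcal T_{bL}\}$. The ratio of the mean number of points to the dimension of this space tends to $p/(vb^d)$. Define
$$\Gamma_L=\sup_{0\neq h\in\mathcal T(L,b)}\frac{\|h\|_\infty}{\max_{z\in Z}|h(z)|}\in[1,\infty].$$

The function $\beta$ enters through the next lemma. Its proof follows the method of subharmonic minorants used for conjugate functions, see \cite{Pich}. Integrals on the circle are normalized.

\begin{lemma}\label{strip}
Let $s>0$ and $u\beta(s)>1$. There is $t_0>0$ with the following property. If $\Theta$ is analytic in the unit disc, $|{\rm Im}\,\Theta|<\pi/2$ and ${\rm Re}\,\Theta(0)\leq t_0$, then the boundary values $g$ of ${\rm Re}\,\Theta$ satisfy
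$$u\int(1-e^{-sg_+})\geq s\int g_+.$$
\end{lemma}

\noindent{\bf Proof:} Let $\Psi$ be the bounded harmonic function on the half-strip $\{t+iy:t>0,\ |y|<\pi/2\}$ with boundary values $1-e^{-st}$. Since $1-e^{-st}$ is superharmonic, $\Psi\leq1-e^{-st}$.

For $0<y_0<\pi/4$, consider $\Psi(t+iy)-\Psi(t+i(2y_0-y))$ on the region $t>0$, $y_0<y<\pi/2$. It is bounded and harmonic. It vanishes for $t=0$ and for $y=y_0$, and it is nonnegative for $y=\pi/2$. Hence it is nonnegative. Taking $y=2y_0$ and using the symmetry in $y$, we get $\Psi(t+iy)\geq\Psi(t)$ throughout the half-strip.

The map $\sinh$ sends the half-strip onto the right half-plane, and $w\pm i\pi/2$ to $\pm i\cosh w$. By the Poisson formula and an integration by parts,
$$\lim_{t\downarrow0}\frac{\Psi(t)}{t}=\frac2\pi\int_0^\infty(1-e^{-sw})\frac{\sinh w}{\cosh^2w}\,dw=\frac{2s}{\pi}\int_0^\infty\frac{e^{-sw}}{\cosh w}\,dw=s\beta(s).$$
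So there is $t_0>0$ such that $u\Psi(t+iy)\geq st$ for $0\leq t\leq t_0$ and all $y$.

Put $S=u\Psi-st$ for $t\geq0$ and $S=0$ for $t\leq0$. This function is continuous on the strip and harmonic off the segment $t=0$. It vanishes on that segment and is nonnegative near it, so it is subharmonic. Therefore
$$0\leq S(\Theta(0))\leq\int\big(u(1-e^{-sg_+})-sg_+\big).$$
The passage from interior circles to the boundary is justified because $\Theta\in H^2$ and the integrand is a Lipschitz function of $g$.\qed

\begin{theorem}\label{sampling}
Suppose that $u=p/(vb^d)>1$.
\begin{itemize}
\item[(i)] Let $d=1$, $s>0$ and $u\beta(s)>1$. For every sufficiently small $\epsilon>0$ and all large $L$,
$$\PP(\Gamma_L>e^{\epsilon L})\leq e^{-s\epsilon L}.$$
\item[(ii)] For every $d$ and every $\epsilon>0$, there is $c>0$ such that, for all large $L$,
$$\PP(\Gamma_L>e^{\epsilon L})\leq e^{-cL^d}.$$
\end{itemize}
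\end{theorem}

\noindent{\bf Proof:} Write $m=\dim\mathcal T(L,b)$, so that $pL^d\sim um$.

\medskip\noindent{\it Part (i).} We select interpolation nodes through a constrained potential problem, as in Rakhmanov's work on discrete polynomials \cite{Rakh}. Rescale the period to $1$, and put $\nu_L=\frac1m\sum_{z\in Z}\delta_z$ and $\theta=\epsilon/(2b)$. Thus $\epsilon L\sim\theta m$.

Choose $s_1>s$ with $u\beta(s_1)>1$, and take $t_0$ from Lemma \ref{strip} for $s_1$. Fix $\delta\in(0,u-1)$ such that $\pi\delta\leq2t_0(u-1-\delta)$. We assume that $\epsilon$ is so small that $s_1\theta\leq\delta^2/(2u)$.

Call a configuration \emph{bad} if $\Gamma_L>e^{\epsilon L}$. Let $\mathcal M$ be the set of weak limits of the measures $\nu_L$ of bad configurations, along sequences $L\to\infty$. This set is compact. Its elements have densities at most $1/(2b)$, and we identify them with their densities. We claim that for each $\nu\in\mathcal M$ there is a nonnegative $\phi\in L^2$ with
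\begin{equation}\label{claim}
I(\phi,\nu):=u\int(1-e^{-\phi})-\int\phi\,\nu\geq s_1\theta.
\end{equation}

If $\|(u-\nu)_+\|_2\geq\delta$, take $\phi=(u-\nu)_+/u$. Since $1-e^{-\phi}\geq\phi-\phi^2/2$, we get $I(\phi,\nu)\geq\delta^2/(2u)$, which proves \eqref{claim}. We may therefore assume that $\|(u-\nu)_+\|_2<\delta$. In particular $\int\nu>1$.

For a measure $\mu$, put $U^\mu(x)=\int\log|2\sin\pi(x-y)|\,d\mu(y)$. We first show that
\begin{equation}\label{osc}
\max U^\mu-\min U^\mu\geq\theta\quad\mbox{for every probability measure }\mu\leq\nu.
\end{equation}
Take bad configurations with $\nu_L\to\nu$. We can select in them subsets $S_L$ of exactly $m$ points whose normalized counting measures tend to $\mu$. Indeed, select the required proportion in each arc of a partition, up to $o(m)$ points, and refine the partition slowly. The trigonometric Lagrange polynomials of $S_L$ have moduli
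$$\prod_{y\in S_L\setminus\{z\}}\frac{|2\sin\pi(x-y)|}{|2\sin\pi(z-y)|},\qquad z\in S_L.$$
Replace each factor $|2\sin(\cdot)|$ by its maximum with a small number $a$. This increases the numerator. The points are $c/m$-separated, so it changes the logarithm of the denominator by at most $2\sum_{i\geq1}\log_+(Cam/i)\leq Cam$. The truncated potentials converge uniformly, and their limit is within $Ca$ of $U^\mu$ because $\mu$ has a bounded density. Letting $a\to0$ gives
$$\limsup\frac1m\log\Gamma_L\leq\max U^\mu-\min U^\mu,$$
and \eqref{osc} follows.

The left side of \eqref{osc} is the maximum of $\int U^\mu\,d(\alpha_0-\alpha_1)$ over pairs of probability measures. This expression is bilinear. It is separately continuous when the densities $\mu$ carry the weak $L^2$ topology, and both variables range over compact convex sets. By the minimax theorem, there are $\alpha_0,\alpha_1$ such that $g_0=U^{\alpha_1-\alpha_0}$ satisfies $\int g_0\,d\mu\leq-\theta$ for every probability measure $\mu\leq\nu$.

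Choose $t$ with $\nu(g_0>t)\leq1\leq\nu(g_0\geq t)$. Take for $\mu$ the restriction of $\nu$ to $\{g_0>t\}$, completed on $\{g_0=t\}$. Put $g=g_0-t$. Since $\int g_0=0$, the mean of $g$ is $\bar g=-t$, and we obtain
\begin{equation}\label{dual}
\int g_+\,\nu\leq\bar g-\theta.
\end{equation}

The function $g$ is the boundary real part of
$$\Theta(\zeta)=-t+\int\log(1-\zeta e^{-2\pi iy})\,d(\alpha_1-\alpha_0)(y).$$
The imaginary part of $\Theta$ is bounded. Its boundary value at $e^{2\pi ix}$ is a constant plus $\pi(\alpha_1-\alpha_0)((x,1))$, whose oscillation is at most $\pi$. After adding an imaginary constant, we thus have $|{\rm Im}\,\Theta|<\pi/2$. In particular $\|g-\bar g\|_2\leq\pi/2$. By \eqref{dual}, $\bar g>0$ and
$$\bar g\geq\int g_+\nu\geq u\bar g-\delta(\bar g+\pi/2).$$
Hence $\bar g\leq t_0$. Lemma \ref{strip} and \eqref{dual} now give
$$I(s_1g_+,\nu)\geq s_1\bar g-s_1(\bar g-\theta)=s_1\theta,$$
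which proves \eqref{claim}.

Fix $s_2\in(s,s_1)$. By approximation, each $\nu\in\mathcal M$ belongs to an open set $\{I(\phi,\cdot)>s_2\theta\}$ with $\phi\geq0$ continuous. Finitely many such sets cover $\mathcal M$. For large $L$, they contain the measures of all bad configurations. Independence of the cells gives
$$\E\,e^{-m\int\phi\,d\nu_L}\leq\exp\Big(-um\int(1-e^{-\phi})+o(m)\Big).$$
By Markov's inequality, each of these sets has probability at most $e^{-s_2\theta m+o(m)}$. This proves (i).

\medskip\noindent{\it Part (ii).} We use the submodularity of the log-determinant, familiar from the information gain of \cite{SKKS}. Let $R=e^{\epsilon L}$ and ${\bf v}_x=m^{-1/2}(e_k(x/L))_{|k|\leq bL}$, which is a unit vector. For a finite set $S$, put
$$G_S=I+R\sum_{z\in S}{\bf v}_z{\bf v}_z^*,\qquad F(S)=\frac{\log\det G_S}{\log R},\qquad Q_S(x)={\bf v}_x^*G_S^{-1}{\bf v}_x.$$
Adding $x$ to $S$ increases $F$ by $\log(1+RQ_S(x))/\log R$. This increment lies in $[0,2]$ and decreases with $S$, so $F$ is increasing and submodular. Moreover $F(Z)\leq(1+o(1))m$.

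Choose $\alpha\in(0,1)$ such that
$$\gamma_0=1-\alpha-\frac{1/u+\alpha}{1-\alpha}>0.$$
Let $J$ be an integer to be fixed, and $a=\lfloor L/J\rfloor$. For a lattice cube $A$ of side $a$ in the torus, set $\Delta_A=F(Z)-F(Z\setminus A)$. By submodularity, the sum of $\Delta_A$ over $J^d$ disjoint cubes is at most $F(Z)$. All the $\Delta_A$ have the same law, so $\E\Delta_A\leq(1/u+o(1))pa^d$. Changing one cell changes $\Delta_A$ by at most $4$. By McDiarmid's inequality, outside an event of probability $e^{-cL^d}$,
\begin{equation}\label{incr}
\Delta_A\leq(1/u+\alpha)pa^d.
\end{equation}

Let $E=\{x:Q_Z(x)\leq R^{-\alpha}\}$. Reveal the cells outside $A$, and then those of $A$ one at a time. Call a point $z\in Z\cap A$ \emph{useful} if $Q_S(z)>R^{-\alpha}$, where $S$ is the set revealed before it. Each useful point contributes at least $1-\alpha$ to $\Delta_A$.

Since $Q_S\geq Q_Z$, the conditional probabilities that the successive cells produce a useful point add up to at least $pa^d-p(1-p)^{-d}{\rm vol}(A\cap E)$. By Azuma's inequality, the number of useful points is at least this sum minus $\alpha pa^d$, outside an event of probability $e^{-cL^d}$. Together with \eqref{incr}, this gives
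$${\rm vol}(A\cap E)\geq\gamma_0(1-p)^da^d.$$
After a union bound, this holds for all $L^d$ lattice cubes at once.

Apply \eqref{kov} to cubes of side $2a$. For $h\in\mathcal T(L,b)$, we get $\|h\|_\infty\leq Ce^{Ca}\sup_E|h|$, with $C$ independent of $J$. Fix $J$ so that $Ce^{Ca}\leq R^{\alpha/4}$ for large $L$. If $h(x)={\bf v}_x^*y$, then $|h(x)|^2\leq Q_Z(x)\,y^*G_Zy$ and $\|y\|^2\leq m\|h\|_\infty^2$. Hence
$$\|h\|_\infty^2\leq R^{-\alpha/2}\Big(m\|h\|_\infty^2+RL^d\max_{z\in Z}|h(z)|^2\Big).$$
For large $L$ this implies $\Gamma_L\leq R$.\qed\\

The constant $\Gamma_L$ reflects the worst gap of the whole sample. The next corollary charges each gap only near its own location.

\begin{corollary}\label{weight}
Let $0<r\leq1$. Assume that $p/(vb^d)>u^*(d,r)$ and $\{|\xi|\leq b\}\subset[-\frac14,\frac14]^d$. Let $Z$ be a $p$-sample of large period $q$. There is an event $\mathcal G$ with $\PP(\mathcal G^c)\leq e^{-cq^d}$, and on $\mathcal G$ a bounded positive periodic function $\Lambda$, both determined by $Z$, such that
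$$\int_{[0,q)^d}\frac{|h|^2}{\Lambda^2}\leq\sum_{z\in Z\cap[0,q)^d}|h(z)|^2\quad\forall\,h\in\mathcal T(q,b),
\qquad\sup_x\E\big[{\bf1}_{\mathcal G}\Lambda(x)^{2r}\big]\leq C.$$
\end{corollary}

\noindent{\bf Proof:} Choose $b'>b$ with $u'=p/(v(b')^d)>u^*(d,r)$. If $d=1$, choose also $s>2r$ with $u'\beta(s)>1$. Take $a>0$ such that $\{|\xi|\leq b\}+[-2a,2a]^d\subset\{|\xi|\leq b'\}$. Fix $\epsilon<a/2$ small enough for Theorem \ref{sampling}. In this proof, $\Gamma_L$ refers to the bandwidth $b'$.

For $y\in\Z^d$, let $L(y)$ be the least even $L\in[L_0,q]$ such that the points of $Z$ in $y+[-L/2,L/2)^d$, viewed as a sample of period $L$, satisfy $\Gamma_L\leq e^{\epsilon L}$. The even constant $L_0$ is fixed below. Let $\mathcal G$ be the event that all the $L(y)$ exist. Theorem \ref{sampling} and a union bound over one period give $\PP(\mathcal G^c)\leq e^{-cq^d}$. Using part (i) if $d=1$ and part (ii) if $d\geq2$, we also have
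\begin{equation}\label{mom}
\E\big[{\bf1}_{\mathcal G}e^{2r\epsilon L(y)}\big]\leq e^{2r\epsilon L_0}+\sum_{L\geq L_0}e^{2r\epsilon(L+2)}\PP(\Gamma_L>e^{\epsilon L})\leq C.
\end{equation}

Let $k=\lfloor aL\rfloor$ and $\psi_L(x)=\prod_i{\rm sinc}^k(2\pi ax_i/k)$, where ${\rm sinc}\,t=\sin t/t$. This function has spectrum in $[-a,a]^d$. For large $L$,
$$\sum_{j\neq0}|\psi_L(x+Lj)|\leq C\pi^{-k}\leq e^{-aL},\qquad x\in[-L/2,L/2]^d.$$
If $H$ is bounded, with spectrum in $\{|\xi|\leq b\}+[-a,a]^d$, then the $L$-periodization of $H\psi_L(\cdot-y)$ belongs to $\mathcal T(L,b')$. Taking $L=L(y)$, we obtain on $\mathcal G$
\begin{equation}\label{local}
|H(y)|\leq e^{\epsilon L(y)}\sup_{z\in Z}|H(z)|+2e^{-aL_0/2}\|H\|_\infty.
\end{equation}

We remove the last term with a Peetre maximal function. Put $w(x)=(1+|x|)^{-\kappa}$ with $\kappa r>d$, so that $w(x)w(x')\leq w(x+x')$. For $h\in\mathcal T(q,b)$, define
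$$h^\sharp(x)=\sup_{y\in\Z^d}|h(y)|\,w(x-y)^2.$$
Then $h^\sharp(x')w(x-x')^2\leq h^\sharp(x)$. The sampling formula on $\Z^d$ with a Schwartz kernel gives $|h|\leq Ch^\sharp$.

Apply \eqref{local} to $H=h\,\phi(\cdot-y)$, where $\phi$ is a Schwartz function with spectrum in $[-a,a]^d$ and $\phi(0)=1$. If $L_0$ is large enough, we get
$$|h(y)|\leq Ce^{\epsilon L(y)}\sup_{z\in Z}|h(z)|\,w(y-z)^2+\tfrac12h^\sharp(y).$$
Multiply by $w(x-y)^2$, take the supremum over $y$, and absorb $\frac12h^\sharp(x)$. This yields
$$|h(x)|\leq C\Lambda_0(x)\sup_{z\in Z}|h(z)|\,w(x-z),\qquad\Lambda_0(x)=\sup_{y\in\Z^d}e^{\epsilon L(y)}w(x-y).$$
Since $w^2$ is integrable, the sampling inequality holds with $\Lambda=C\Lambda_0$. Since $\sum_yw(x-y)^{2r}\leq C$, the moment bound follows from \eqref{mom}.\qed

\section{Empirical risk and optimal truncation order of the TKRR estimator}

We first approximate a single Fourier mode. For a finite set $Z\subset\T^d$, put
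$$\|h\|_Z^2=\|h\|_2^2+\frac1N\sum_{z\in Z}|h(z)|^2,\qquad
J_Z(f)=\min_{a\in\mathbb C^Z}\Big\{\Big\|f-\sum_za_z\K_z\Big\|_Z^2+\eta^2N\|a\|^2\Big\}.$$
The minimizer is linear in $f$, and it is real when $f$ is real. In particular, $J_Z$ is a Hermitian form.

When $r<1$, we have no bound on the second moment of the weight $\Lambda$. We must then abandon the places where $\Lambda$ is large. An ordinary cutoff would create low frequencies, which $T$ amplifies. We use instead an analytic cutoff, a device from the interpolation theory of Hardy spaces \cite{Kis}.

\begin{lemma}\label{mode}
Assume ${\bf A_1}$. Let $M$ be large, $M^d\asymp N$, and let $Z$ be $c/M$-separated. Suppose that a bounded positive function $\Lambda$ satisfies
\begin{equation}\label{wsi}
\int_{\T^d}\frac{|h|^2}{\Lambda^2}\leq\frac1N\sum_{z\in Z}|h(z)|^2,\qquad\forall\,h\in\mathcal T_M.
\end{equation}
Then, for $0<r\leq1$ and every $k\in\Z^d$,
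$$J_Z(e_k)\leq C\min\Big(1,\frac{\eta}{\lambda_k}\Big)^{2r}\Big(1+\int\Lambda^{2r}\Big).$$
\end{lemma}

\noindent{\bf Proof:} If $\lambda_k\leq\eta$, take $a=0$ and use $\#Z\leq CN$. Otherwise $|k|\leq M$. Put
$$A=\lambda_k/\eta,\qquad D=A^{-2r}\int\Lambda^{2r},\qquad w=\log_+(\Lambda/A).$$
Choose a linear form $\ell\leq|\cdot|$ with $\ell(k)=|k|$, and define $W$ by $c_j(W)=(1+{\rm sgn}\,\ell(j))c_j(w)$. Then ${\rm Re}\,W=w\geq0$. Since $\log_+x\leq x^r/r$,
\begin{equation}\label{cut}
\|1-e^{-W}\|_2^2\leq\|W\|_2^2\leq2\|w\|_2^2\leq2r^{-2}D.
\end{equation}
The spectrum of $e^{-W}$ lies in $\{\ell\geq0\}$. This is clear when $W$ is replaced by its Fej\'er means, and it passes to the $L^2$ limit because $e^{-z}$ is Lipschitz on ${\rm Re}\,z\geq0$. Consequently $e_k(1-e^{-W})$ has spectrum in $\{|j|\geq|k|\}$, where $\lambda_j\leq\lambda_k$.

Let $g=\lambda_k^{-1}e_ke^{-W}$. By \eqref{wsi}, the map $(h(z))_{z\in Z}\mapsto\int hg$ is well defined for $h\in\mathcal T_M$, with norm at most $N^{-1/2}\|g\Lambda\|_2$. So there is $\mu=\sum_za_z\delta_z$ such that $c_j(\mu)=c_j(g)$ for $|j|\leq M$ and
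\begin{equation}\label{coef}
\eta^2N\|a\|^2\leq\eta^2\|g\Lambda\|_2^2=A^{-2}\int\min(\Lambda,A)^2\leq D.
\end{equation}
Split $T=T_\leq+T_>$ at the frequency $M$. Then
$$e_k-\sum_za_z\K_z=\lambda_k^{-1}T_\leq\big(e_k(1-e^{-W})\big)-T_>\mu.$$
By \eqref{cut} and \eqref{sieve}, the squared $\|\cdot\|_Z$ norm of the first term is at most $CD$.

For the second term, partition each shell $iM<|j|\leq(i+1)M$, $i\geq1$, into at most $Ci^{d-1}$ sets contained in cubes of side $M$. Applying both inequalities \eqref{sieve} to each piece gives
$$\|T_>\mu\|_Z\leq C\sqrt N\,\|a\|\sum_{i\geq1}i^{d-1}\max_{|j|>iM}\lambda_j.$$
For $i\geq2$, the preceding shell contains at least $ci^{d-1}M^d$ frequencies, and all their eigenvalues are at least $\max_{|j|>iM}\lambda_j$. The last sum is therefore at most $C\eta_0$, and \eqref{coef} completes the proof.\qed\\

We can now prove the risk bound. It does not require $f^*$ to belong to the RKHS.

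\begin{theorem}\label{main}
Let $0<r\leq1$ and $u>u^*(d,r)$. There are $C,c,N_0>0$, depending only on $d$, $|\cdot|$, $r$, $u$ and $\rho_\pm$, such that the following holds under ${\bf A_1}$ and ${\bf A_2}$. If $N_0\leq N\leq n$ and
$$\rho_-N\geq um,\qquad m=\dim\mathcal T_M,$$
then for every $\lambda>0$ and every real $f^*\in L^2(\T^d)$,
\begin{equation}\label{risk}
\mathcal R\leq\mathcal V+C\sum_{k\in\Z^d}|c_k(f^*)|^2\min\Big(1,\frac{\eta}{\lambda_k}\Big)^{2r}+Ce^{-cN}\|f^*\|_2^2,
\end{equation}
with $\eta$ given by \eqref{eta}. If $f^*=T^rg$, the middle term is at most $C\eta^{2r}\|g\|_2^2$. The case $r=1/2$ gives \eqref{new}.
\end{theorem}

\noindent{\bf Proof:} We first choose the parameters. Fix $u^*(d,r)<u_2<u_1<u$. Take $p$ so small that
$$\tau:=\frac{u_2}{u_1}\cdot\frac{-\log(1-p)}{p(1-p)^d}<1$$
and that $b=(p/(vu_2))^{1/d}$ satisfies the hypotheses of Corollary \ref{weight}. For large $N$, every admissible $M$ is smaller than the solution of $u_1vM^d=\rho_-N$. Since $\eta$ decreases with $M$, we may replace $M$ by this solution. Put
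$$q=\lceil M/b\rceil,\qquad t_*=\frac{-q^d\log(1-p)}{\rho_-(1-p)^d},\qquad\mbox{so that}\quad\frac{t_*}{N}\to\tau.$$

Next we extract a $p$-sample from the design. Extend $(X_i)$ to an infinite i.i.d. sequence. Let $t_1<t_2<\cdots$ be the arrival times of an independent Poisson process of rate one, and mark $X_i$ with probability $\rho_-/\rho(X_i)$. The marked pairs $(X_i,t_i)$ form a Poisson process of intensity $\rho_-\,dx\,dt$, independent of the unmarked pairs.

Divide $\T^d$ into $q^d$ equal cells, and translate this grid by an independent uniform vector $\xi$. In each core, retain the first marked point if it arrives before time $t_*$. Let $Z$ be the set of retained points. By the choice of $t_*$, the set $q(Z-\xi)$ is a $p$-sample of period $q$, and it is independent of $\xi$.

Apply Corollary \ref{weight} to this sample. Since $q^d\asymp N$ and $M\leq bq$, we obtain an event $\mathcal G$ on which \eqref{wsi} holds, with $\PP(\mathcal G^c)\leq e^{-cN}$ and $\E[{\bf1}_{\mathcal G}\int\Lambda^{2r}]\leq C$. Integration in $\xi$ also gives
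\begin{equation}\label{shift}
\E\|f\|_Z^2\leq C\|f\|_2^2,\qquad\E\big[{\bf1}_{\mathcal G^c}\|f\|_Z^2\big]\leq Ce^{-cN}\|f\|_2^2.
\end{equation}
Thus $f\mapsto\E[{\bf1}_{\mathcal G}J_Z(f)]$ is a bounded Hermitian form on $L^2$. It is translation invariant because of the shift $\xi$, so it is diagonal in the Fourier basis. Lemma \ref{mode} gives
\begin{equation}\label{diag}
\E\big[{\bf1}_{\mathcal G}J_Z(f^*)\big]\leq C\sum_k|c_k(f^*)|^2\min\Big(1,\frac{\eta}{\lambda_k}\Big)^{2r}.
\end{equation}

It remains to return to the empirical norm. Let $a$ be the minimizer of $J_Z(f^*)$ on $\mathcal G$, and let $a=0$ on $\mathcal G^c$. Put $h=f^*-\sum_za_z\K_z$. Condition on $\xi$, on $Z$ and on the arrival times of its points. This conditioning only excludes marked arrivals in each core before the retained one, or before $t_*$ if none was retained. The other pairs $(X_i,t_i)$ therefore form a Poisson process of intensity at most $\rho(x)\,dx\,dt$. Consequently
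\begin{equation}\label{emp}
\E\,\frac1n\sum_{t_i\leq2n}|h(X_i)|^2\leq\E\Big[\frac1n\sum_{z\in Z}|h(z)|^2+2\rho_+\|h\|_2^2\Big]\leq2\rho_+\E\|h\|_Z^2.
\end{equation}

The event $\mathcal F=\{t_N>t_*,\ t_n\leq2n\}$ is independent of the design, and $\PP(\mathcal F^c)\leq2e^{-cN}$ since $\tau<1$. On $\mathcal F$ we have $Z\subset\{X_1,\ldots,X_N\}$. As $n\lambda\leq\eta^2N$, the quantity $\mathcal B$ of Lemma \ref{bv} satisfies
$$\mathcal B\leq\frac1n\sum_{t_i\leq2n}|h(X_i)|^2+\eta^2N\|a\|^2+{\bf1}_{\mathcal F^c}\|f^*\|_n^2.$$
Taking expectations and using \eqref{shift}--\eqref{emp}, we obtain \eqref{risk}.\qed\\

The next theorem shows that $u^*(d,r)$ is optimal. The obstruction lies in the space $\mathcal H_N=\mbox{Span}\{\K_{X_j}:j\leq N\}$ itself, so no other penalty or choice of coefficients avoids it.

\begin{theorem}\label{lower}
Let $0<r\leq1$ and $0<u<u^*(d,r)$, and let the design be uniform. For every large integer $M$, with $N=\lceil um\rceil$, there are a kernel satisfying ${\bf A_1}$ with $\lambda_k=1$ for $|k|\leq M$, and a real $f^*\in\mathcal T_M$ with $\|f^*\|_2=1$, such that
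\begin{equation}\label{low}
\liminf_{n\to\infty}\E\min_{g\in\mathcal H_N}\|f^*-g\|_n^2\geq\max\big(e^{c\sqrt m}\eta_0^{2r},\,e^{-C\sqrt m}\big).
\end{equation}
In particular, the conclusion of Theorem \ref{main} is false for this $u$, whatever its constants.
\end{theorem}

\noindent{\bf Proof:} By the law of large numbers on the finite-dimensional space $\mathcal H_N+\R f^*$ and Fatou's lemma, the left side of \eqref{low} is at least $\E\,{\rm dist}^2(f^*,\mathcal H_N)$, the distance being taken in $L^2$. Fix a real orthonormal basis $f_1,\ldots,f_m$ of $\mathcal T_M$.

If $d\geq2$, take $\lambda_k=0$ for $|k|>M$, so that $\eta_0=0$. Then $\sum_i{\rm dist}^2(f_i,\mathcal H_N)\geq m-N$. Since $u<1$, one of the $f_i$ satisfies \eqref{low}.

Now let $d=1$, $s=2r$ and $L=\sqrt m$. We identify $\T$ with $[-\frac12,\frac12)$. We shall construct a function that vanishes at all the centers and is nearly band-limited. It is the product of a Blaschke product and the ``exponential of semicircle'' window studied in \cite{Bar}.

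On the plane slit along $\{y\in\R:|y|\geq1\}$, let $\zeta=\sqrt{1-z^2}$, with ${\rm Re}\,\zeta>0$. The function $\varphi(z)=z/(1+\zeta)$ maps this domain onto the unit disc. With $y_j=LX_j$, define
$$F(z)=\frac{\zeta^6e^{\pi L\zeta}}{(1+\zeta)^8}\prod_{j\leq N,\ |y_j|<1}\frac{\varphi(z)-\varphi(y_j)}{1-\varphi(y_j)\varphi(z)},\qquad
h(x)=F(Lx)\,{\bf1}_{\{|Lx|<1\}}.$$
The function $h$ is real and continuous, and $h(X_j)=0$ for all $j\leq N$. Moreover,
$$|h(0)|=2^{-8}\Xi,\qquad\Xi=e^{\pi L}\prod_{j\leq N,\ |y_j|<1}|\varphi(y_j)|.$$

We claim that, for every position of the centers,
\begin{equation}\label{high}
|c_k(h)|\leq Cm^2(M/k)^4,\qquad|k|>M.
\end{equation}
Indeed, $|c_k(h)|=L^{-1}|I(\omega)|$, where $I(\omega)=\int_{-1}^1F(y)e^{i\omega y}dy$ and $\omega=2\pi|k|/L>\pi L$. In the upper half-plane ${\rm Re}\,\zeta\leq{\rm Im}\,z+1$, so $F(z)e^{i\omega z}=O(|z|^{-2})$ there. We may thus move the contour to the upper sides of the two slits. On them $\zeta$ is imaginary and $|F(y)|\leq y^{-2}$, whence $|I(\omega)|\leq2$.

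If $\omega\geq20L^2$, we use instead the rays $z=\pm1+it$. There $|\zeta|^2\leq2t+t^2$, so that $|\zeta^6(1+\zeta)^{-8}|\leq27t^3$ and $\pi L|\zeta|-\omega t\leq1-\omega t/2$. This gives $|I(\omega)|\leq C\omega^{-4}$. In both ranges $|I(\omega)|\leq CL^8\omega^{-4}$, which proves \eqref{high}.

Next we compute a moment of $\Xi$. The substitution $y=2t/(1+t^2)$, for which $\varphi(y)=t$, and an integration by parts give
$$\int_{-1}^1(1-|\varphi(y)|^s)\,dy=4s\int_0^1\frac{t^s}{1+t^2}\,dt=\pi s\beta(s).$$
The centers are independent and $N=uL^2+O(1)$. Hence
$$\E\,\Xi^s=e^{\pi sL}\Big(1-\frac{\pi s\beta(s)}{L}\Big)^N=\exp\big(\pi sL(1-u\beta(s))+O(1)\big).$$
This grows exponentially in $L$, because $u\beta(s)<1$. On the other hand, $\Xi\leq e^{\pi L}$, so
$$\E\,\Xi^s\leq1+\pi sL\sup_{1\leq t\leq e^{\pi L}}t^s\,\PP(\Xi\geq t).$$
There is therefore a deterministic $t\leq e^{\pi L}$ with
\begin{equation}\label{level}
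\PP(\Xi\geq t)\geq e^{cL}t^{-s}.
\end{equation}
In particular $t\geq e^{cL/s}$.

Define $\lambda_k=t^{-1}(M/k)^2$ for $|k|>M$. Then ${\bf A_1}$ holds and $\eta_0\leq C/t$. Put $g=T^{-1}h$, and let $P$ be the orthogonal projection onto $\mathcal T_M$. By \eqref{high}, $g\in L^2$ and $\|g-Pg\|_2^2\leq Ct^2m^5$. Also $\langle g,\K_{X_j}\rangle=h(X_j)=0$, so $g$ is orthogonal to $\mathcal H_N$.

On the event $\Xi\geq t$, we have
$$|Pg(0)|=|Ph(0)|\geq2^{-8}t-Cm^3\geq2^{-9}t,$$
and hence $\|Pg\|_2^2\geq ct^2/m$. On this event,
$$\sum_{i=1}^m{\rm dist}^2(f_i,\mathcal H_N)\geq\frac{\|Pg\|_2^2}{\|g\|_2^2}\geq cm^{-6}.$$
By \eqref{level}, some $f_i$ satisfies $\E\,{\rm dist}^2(f_i,\mathcal H_N)\geq cm^{-7}e^{cL}t^{-s}$. This gives \eqref{low}.

Finally, let $n\to\infty$ in \eqref{risk} with $n\lambda\to0$. The right side tends to at most $C(\eta_0^{2r}+e^{-cN})$, which contradicts \eqref{low} for large $M$.\qed

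\begin{remark}
Spectral information alone cannot give \eqref{new}. On $m$ equally likely points, the kernel $m{\bf1}_{\{x=y\}}$ has $m$ eigenvalues equal to $1$ and a uniformly bounded eigenbasis. For $f^*=1$, the points missed by the centers give $\mathcal R\geq(1-N/n)(1-1/m)^N$. No fixed oversampling factor makes this small.

A lower bound on the density is also needed. Take $d=1$, a nonzero kernel supported in $|x-y|\leq1/8$, and $f^*=\K_0$. Let $\rho=2/N$ on $[-\frac14,\frac14]$, and let $\rho$ be constant elsewhere. With probability $(1-1/N)^N$, the estimator vanishes on the support of $f^*$. Hence $\mathcal R\geq c\|f^*\|_2^2/N$ for $n\geq2N\geq4$, however smooth the kernel is.
\end{remark}

\begin{remark}
Without ${\bf H_3}$, the term $\lambda/2$ of \eqref{old} cannot be kept. Since $\|A_N\|^2\leq\K(0,0)^2N/n$, the choice $\lambda=N/n$ leaves a bias of at least $\|f^*\|_n/(1+\K(0,0)^2)$. This is why $n\lambda/N$ appears in \eqref{eta}.
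\end{remark}

We now deduce the rates for the two types of decay considered in \cite{BK}.

\begin{proposition}
Assume ${\bf A_1}$ and ${\bf A_2}$. Let $f^*=T^rg$ with $0<r\leq1$ and $\|g\|_2\leq1$, and take $0<\lambda\leq(N/n)^{1+1/r}$.
\begin{itemize}
\item[(i)] If $\lambda_k\lesssim(1+|k|)^{-2s}$ with $2s>d$, then $N=\lceil n^{d/(4rs+d)}\rceil$ gives $\mathcal R=O(n^{-4rs/(4rs+d)})$.
\item[(ii)] If $\lambda_k\lesssim e^{-b|k|}$ with $b>0$, then $N=\lceil C_1(\log n)^d\rceil$, with $C_1$ large enough, gives $\mathcal R=O((\log n)^d/n)$.
\end{itemize}
Here the constants may also depend on $\sigma$ and on the decay parameters.
\end{proposition}

\noindent{\bf Proof:} Apply Theorem \ref{main} with $M\asymp N^{1/d}$. We have $\mathcal V\leq\sigma^2N/n$ and $(n\lambda/N)^r\leq N/n$. In case (i), $\eta_0^{2r}\lesssim N^{-4rs/d}\leq N/n$. In case (ii), $\eta_0^{2r}\lesssim e^{-rbM}\leq1/n$. In both cases $e^{-cN}\lesssim1/n$.\qed\\

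For a fixed polynomial decay, a change in $u$ only affects the constant in the rate. The critical value matters for kernels whose spectrum falls steeply after a large rank. We turn to two of them.

\section{The periodic Sinc and Gaussian kernels examples}

\subsection{The periodic Sinc kernel}

For $d=1$ and $m=2M+1$, consider
$$\K(x,y)=\frac{\sin\pi m(x-y)}{\sin\pi(x-y)}.$$
Here $\lambda_k={\bf1}_{\{|k|\leq M\}}$, $\eta_0=0$, and $m$ is the Nyquist number. Every $f^*\in\mathcal T_M$ equals $T^rf^*$. Hence, for large $N$ with $\rho_-N\geq um$, Theorem \ref{main} gives
$$\mathcal R\leq\frac{\sigma^2m}{n}+C\Big(\Big(\frac{n\lambda}{N}\Big)^r+e^{-cN}\Big)\|f^*\|_2^2$$
for every $r\in(0,1]$ such that $u\beta(2r)>1$, uniformly in the bandwidth. Any $u>1$ gives a positive exponent. If $u>\pi/(4-\pi)\approx3.660$, we may take $r=1$, and the bound is linear in $\lambda$, as in \eqref{old}. For the tensor product kernel in dimension $d\geq2$, every $u>1$ allows $r=1$.

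\subsection{The periodic Gaussian kernel}

Let $|\cdot|$ be the Euclidean norm. The periodization of $e^{-\xi|x-y|^2}$, normalized to have mean one, has eigenvalues $\lambda_k=e^{-\pi^2|k|^2/\xi}$. Put $M=\sqrt{\xi\log n}/\pi$ and assume that $M\geq1$. Then $\lambda_k=n^{-|k|^2/M^2}$, and summation over shells gives $\sum_{|k|>M}\lambda_k\leq Cm/n$.

Let $u>u^*(d,1/2)$ and $\max(um/\rho_-,C\log n)\leq N\leq n$. For $0<\lambda\leq N/n^3$, Theorem \ref{main} gives
$$\mathcal R\leq\frac{\sigma^2N+C\|f^*\|_{\mathcal H}^2}{n},$$
uniformly in $\xi$. In particular, when $d=1$ and $\xi/\log n\to\infty$, it suffices to keep
$$N=\Big\lceil(1+\epsilon)\frac{\sqrt{\xi\log n}}{\rho_-\log2}\Big\rceil$$
columns, for any fixed $\epsilon>0$.

\end{document}
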